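# Topology Privacy versus Consensus Deviation in Random Directed Networks: Sharp Asymptotic Limits and Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a random directed topology can be kept secret by feedback. Each of $n$ nodes averages a uniformly chosen set of neighbors. The degrees are public and lie within a constant factor of their mean $d$, where $\log n\ll d\le n^{o(1)}$. The observer knows the design, identifies the modified weights exactly, and has unlimited computing power. For a row budget $\tau\in(0,2]$ and a consensus deviation $n^{-\beta d}$ with fixed $\beta>0$, we prove that the largest fraction of the topology entropy that can remain secret tends to $\frac{\tau}{2}\max\{1-\beta,0\}$. Hence exact consensus discloses almost all of this entropy. For $\beta<1$, a centralized design hides nearly as many links as the budget permits, and the observer can locate only a vanishing fraction of them. For $\beta>1$, the consensus weights alone reveal every link with high probability, provided that a fixed fraction of the degrees exceed $d$ by a fixed factor.

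## I. Introduction

A consensus network exposes its topology through its transients, so existing defenses alter the transients and protect the final value. In a directed network, however, the final value also depends on the topology. We show that this dependence sets a limit on privacy that no design can overcome.

### A. Motivations

Li, He, Hendrickx and Dimarogonas [1] replace the topology matrix $W$ by $W+K$, where the feedback $K$ uses only existing links. Their distributed method deletes links under a budget $\tau$ per row, and its consensus deviation is bounded by a multiple of $\tau$. Their observer knows neither the design nor the structure of the network, and they leave the informed observer open. Do deleted links stay secret from such an observer, and how much deviation does secrecy require?

Suppose that node $i$ averages $d_i$ neighbors, and let $\mathcal S_j$ be the set of nodes that listen to $j$. The consensus value is $\pi^\intercal x_0$, where

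$$\pi_j=\sum_{i\in\mathcal S_j}\pi_i/d_i .\tag{1}$$

An observer who knows $\pi$ can read (1) as a subset-sum problem for $\mathcal S_j$. There are roughly $n^d$ candidates, which suggests a critical precision of $n^{-d}$. This reasoning is not a proof, because the coefficients are rational numbers produced by the unknown graph itself. In an undirected graph, for example, all $\pi_i/d_i$ are equal and (1) reveals nothing beyond the degrees.

### B. Related Works

Network identifiability is usually studied with dynamic data [3]–[5]. Steady states have been inverted to find weights on a known graph [6], whereas here the graph is unknown. Protection by noise is analyzed in [7]–[9], and protection by feedback in [1], [2]. We know of no earlier sharp tradeoff that covers all feedback designs.

For random digraphs, Cooper and Frieze [10] determine $\pi$ to first order. Nguyen and Wood [11] describe the Laplacian cokernel when the degree is polynomially large, which controls exact integer relations in the stationary vector. We need approximate relations at superpolynomially small scales in sparser graphs.

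Our main argument adapts the row-exchange counting of Kahn, Komlós and Szemerédi [12]. Its goal, anti-concentration down to the full entropy of one row, parallels Tikhomirov's theorem for Bernoulli matrices [13]. The rearrangement argument in Lemma 2 is in the spirit of [14], and the transition that we obtain resembles the one in sparse regression [15].

### C. Contributions

All results concern the random networks of Assumption 1 and the informed, noise-free observer of Section II-B. The deviation is $\epsilon=n^{-\beta d}$.

- We prove that (1) has essentially no more approximate solutions than a subset-sum problem with independent coefficients (Theorem 1). The resulting leakage bound holds for any protocol whose consensus weights can be observed, including encrypted protocols (Theorem 2).
- For $\beta<1$, we construct a centralized feedback that hides a fraction of the links arbitrarily close to $\tau/2$. Any list of $nd$ guesses contains only $o(nd)$ hidden links on average (Theorem 3).
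- We show that the optimal secret fraction of the entropy tends to $\frac\tau2(1-\beta)_+$ (Theorem 4). If a fixed fraction of the degrees exceed $d$ by a fixed factor, every link is exposed once $\beta>1$.

Section II formulates the problem. Section III proves the limits, Section IV attains them, and Section V concludes.

## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes, where $(i,j)\in\mathcal E$ means that $i$ listens to $j$. Put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$ and $\mathcal S_j=\{i:(i,j)\in\mathcal E\}$. We call $\mathcal N_i$ *row $i$*.

We write $\mathbf 1_U$ for the indicator vector of $U$, $e_i$ for a unit vector, $\Pi=\mathbf 1\mathbf 1^\intercal/n$, and $x_+=\max\{x,0\}$. Entropy is denoted by $H$. The abbreviation w.h.p. means with probability $1-o(1)$ as $n\to\infty$. The relation $a\lessapprox b$ means $a\le n^{o(1)}b$, where the $o(1)$ is deterministic and uniform in all nodes, vectors and scales involved.

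Besides the scalar Chernoff and Bernstein bounds, we use four standard results.

- *Esseen* [16]: $\sup_x\Pr(|X-x|\le\lambda)\le C\lambda\int_{|\theta|\le1/\lambda}|\mathbb Ee^{\mathrm i\theta X}|\,d\theta$.
- *Hoeffding* [17]: the mean of $u$ variables of modulus at most one, independent or sampled without replacement, deviates from its expectation by $t$ with probability at most $4e^{-cut^2}$. Sampling without replacement, instead of with it, does not increase the expectation of a convex function of the sum. This also holds for matrix sums [18].
- *Matrix Bernstein* [19]: independent centered $n\times n$ matrices with $\|X_k\|_2\le b$ satisfy $\mathbb E\|\sum X_k\|_2\le C(\sqrt{s\log n}+b\log n)$, where $s$ bounds the norms of $\sum\mathbb EX_kX_k^\intercal$ and $\sum\mathbb EX_k^\intercal X_k$.
- *Hoffman* [20, Thm. 11.2]: a circulation between link bounds $l\le u$ exists if and only if $l(U,U^c)\le u(U^c,U)$ for every node set $U$.

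### A. Network System Model

The nominal system is $x_{t+1}=Wx_t$, with $W_{ij}=1/d_i$ for $j\in\mathcal N_i$ and $W_{ij}=0$ otherwise.

**Assumption 1.** The rows are independent, and $\mathcal N_i$ is a uniform $d_i$-subset of $\mathcal V\setminus\{i\}$. The degrees are deterministic, have mean $d$, and satisfy $d/C_0\le d_i\le C_0d$ for a constant $C_0$. Moreover, $d/\log n\to\infty$ and $\log d/\log n\to0$.

This includes Erdős–Rényi digraphs in the same degree range, after conditioning on typical degrees. Lemma 1 shows that $W$ is primitive w.h.p., so $W^t\to\mathbf 1\pi^\intercal$. The topology has entropy

$$H(\mathcal G)=\sum_i\log\binom{n-1}{d_i}=(1+o(1))L_n,\qquad L_n=nd\log n .$$

Call an integer $D\ge d/2$ a *common degree* if at least $c_0n$ nodes have $d_i\ge D$, for a constant $c_0>0$. For every fixed $\gamma\in(0,1/4)$, the number $\lfloor(1-\gamma)d\rfloor$ is a common degree with $c_0=\gamma/C_0$.

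### B. The Informed Observer

The observer knows Assumption 1, the degrees and the design rule, but not the random choices of the designer. It has enough noise-free state data to identify $\tilde W=W+K$, as in the full-observation problem $P_b$ of [1]. Its computing power is unlimited.

### C. Problem of Interest

A *design* is any possibly randomized map from $\mathcal G$ to $K$. It is *$(\tau,\epsilon)$-admissible* if the following hold whenever $W$ is primitive.

- $\tilde W$ is nonnegative and row-stochastic, and $\tilde W_{ij}=0$ if $i\ne j$ and $W_{ij}=0$.
- Every row satisfies $\sum_j|K_{ij}|\le\tau$.
- $\tilde W^t\to\mathbf 1\tilde\pi^\intercal$ with $\|\tilde\pi-\pi\|_1\le\epsilon$. Equivalently, the consensus value changes by at most $\epsilon\|x_0\|_\infty$.

For other graphs we set $K=0$. A link is *hidden* if its weight in $\tilde W$ is zero. Hiding $k$ links in row $i$ costs at least $2k/d_i$, so at most $\tau nd/2$ links can be hidden. We seek

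$$\mathsf P_n(\tau,\epsilon)=\sup_{\text{admissible designs}}\frac{H(\mathcal G\mid\tilde W)}{H(\mathcal G)} .$$

## III. Privacy Limits Analysis

This section shows that false solutions of (1) are rare. Section III-A collects properties of typical networks. Sections III-B and III-C prove an anti-concentration bound, first at a coarse scale and then at fine scales. Section III-D derives the privacy limits.

Fix a common degree $D$ and a constant $\eta\in(0,1/4)$. Put $\kappa=\eta/10$, $m=n^\kappa$, and

$$\ell=\Big\lfloor\frac{\log m}{\log d}\Big\rfloor,\quad \rho=\Big(\frac{\log n}{d}\Big)^{1/4},\quad T=\Big\lceil\frac{10\log n}{\log(1/\rho)}\Big\rceil,\quad \Lambda=\frac{12dT2^T}{c_0}.$$

For large $n$, we have $1\le\ell<T=o(\log n)$ and $\Lambda=n^{o(1)}$. Also, $(Cd)^\ell=m\,n^{o(1)}$ for every fixed $C>0$.

### A. Properties of Typical Networks

A *walk* steps from $i$ to a node of $\mathcal N_i$, and the random walk has transition matrix $W$. Let $R=\sum_{t<T}W^t$. Define $R_U$ in the same way after setting the rows in $U$ to zero. Thus $R_U$ depends only on the rows outside $U$, $0\le R_U\le R$, and $R\mathbf 1=T\mathbf 1$. Splitting a walk at its first visit to $U$ gives, entrywise,

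$$R\mathbf 1_U\le TR_U\mathbf 1_U,\qquad |Rv-R_Uv|\le\sum_{u\in U}(R|v|)_u\,Re_u .\tag{2}$$

Call a node $b$ *quiet* for a set $F$ if $d_b\ge D$ and $(R\mathbf 1_F)_b\le\Lambda/n$.

**Lemma 1.** *Under Assumption 1, the following hold w.h.p.*

- **(P1)** $\|W-\Pi\|_2\le\rho$, *and* $\|W^t-\mathbf 1\pi^\intercal\|_2\le3\rho^t$ *for* $t\ge1$.
- **(P2)** *For every $j$, the numbers $|\mathcal S_j|/d$, $\sum_iW_{ij}$ and $n\pi_j$ are within $\sqrt\rho$ of one.*
- **(P3)** *For every $U$ with $|U|\le n/d^6$, the rows with at least two elements in $U$ have at most $8|U|$ links to $U$ in total.*
- **(P4)** $\operatorname{tr}(WR)\le d^4$.
- **(P5)** *For all but $n^{3\kappa}$ starting nodes, the walks of length at most $\ell$ have distinct endpoints.*
- **(P6)** *For every $F$ with $|F|\le4d$, all but at most $d$ nodes $k$ have at least $c_0d_k/4$ neighbors that are quiet for $F$.*

The proof is in the Appendix. On such graphs, the column sums of $R$ are at most $2^T$. The matrix $Z=\sum_{t\ge0}(W^t-\mathbf 1\pi^\intercal)$ satisfies $Z\mathbf 1=0$ and

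$$(I-W)Z=Z(I-W)=I-\mathbf 1\pi^\intercal,\qquad \|Z-R+T\mathbf 1\pi^\intercal\|_2\le6n^{-10}.\tag{3}$$

Let $\mathcal F$ be the set of nonzero vectors with $v_i\in\{0,\pm d/d_i\}$ and at most $4d$ nonzero entries. These vectors encode differences between candidates in (1), and $|\mathcal F|=n^{O(d)}$. For $v\in\mathcal F$, write $z=Zv$ and $y=Rv$. Then $\|z\|_1\lessapprox1$, and $z-y$ is constant up to an error $O(n^{-9})$.

Consider two such graphs $W,W'$ and the same $v$. With $w=(W'-W)z$, we have

$$(I-W')(z'-z)=w+(\pi^\intercal v-\pi'^\intercal v)\mathbf 1 .$$

Multiplying by $Z'$ and by $\pi'^\intercal$ gives

$$z'-z\in Z'w+\mathbb R\mathbf 1,\qquad \pi'^\intercal w=\pi'^\intercal v-\pi^\intercal v .\tag{4}$$

Thus changing one row changes $\pi^\intercal v$ through a sum of entries of $z$. We measure the concentration of such sums by

$$Q_r(z,\lambda)=\sup_x\Pr\big(|z_{k_1}+\dots+z_{k_r}-x|\le\lambda\big),$$

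where the $k_s$ are independent uniform nodes. This quantity is nonincreasing in $r$. The law of a randomly ordered row has density at most $1+O(d^2/n)$ with respect to independent sampling. Hence, for fixed $z,x$ and $d_b\ge D$,

$$\Pr\Big(\Big|\sum_{k\in\mathcal N_b}z_k-x\Big|\le\lambda\Big)\le2Q_D(z,\lambda).\tag{5}$$

### B. Anti-Concentration at a Coarse Scale

**Lemma 2.** *Under Assumption 1, w.h.p. every $v\in\mathcal F$ satisfies*

$$Q_{D-1}(Zv,\lambda)\lessapprox n\lambda\qquad\text{for all }\lambda\ge n^{-1.1}.\tag{6}$$

*Proof.* Let $\phi(\theta)=\frac1n\sum_ke^{\mathrm i\theta z_k}$ and $\psi=1-|\phi|$. We bound $\psi$ from below on one frequency interval, and then extend the bound through an approximate fixed-point equation. We work on graphs satisfying (P1)–(P4).

*i) One frequency interval.* Let $z^*(k)$ be the $k$th largest modulus of an entry of $z$. Put $s=|\operatorname{supp}v|$ and $c=\pi^\intercal v=O(d/n)$. By (P1), $\|z-v\|_2=o(\sqrt s)$. Therefore $z^*(k_0)\ge1/(2C_0)$ for $k_0=\lceil s/2\rceil$.

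Suppose that $k_0\le k<n^{0.99}$, and put $k'=\lfloor kd/40\rfloor$. Let $U\subset U'$ index the $k$ and $k'$ largest moduli. At least $kd/2$ links lead to $U$. By (P3), at least $0.3kd$ of them come from rows with exactly one element in $U'$. Some such row $i$ lies outside $U'\cup\operatorname{supp}v$. Its equation $z_i=(Wz)_i-c$ gives

$$z^*(k)\le C_0d\,\big(2z^*(k')+|c|\big).$$

By induction, $kz^*(k)$ loses at most a constant factor in each of $o(\log n)$ steps, and $c$ stays negligible. Hence $z^*(k)\gtrapprox1/k$ for $k=\lceil n^{0.99}\rceil$.

Let $\Gamma=n^{o(1)}$, $\Gamma\ge1$, be a uniform bound on $\|z\|_1$, and put $\theta_0=k/(3\Gamma)$. At least $k/2$ entries have modulus between $n^{-o(1)}/k$ and $2\Gamma/k$. At least $n/2$ entries have modulus at most $2\Gamma/n$. Keeping only pairs from these two groups gives

$$2\psi(\theta)\ge\frac1{n^2}\sum_{i,l}\big(1-\cos\theta(z_i-z_l)\big)\gtrapprox\frac\theta n\qquad\text{for }\frac{\theta_0}{C_0d}\le\theta\le\theta_0 .\tag{7}$$

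*ii) The fixed-point inequality.* We claim that w.h.p., for all $v\in\mathcal F$ and $|\theta|\le n^{1.1}$,

$$|\phi(\theta)|\le\max_i|\phi(\theta/d_i)|^{d_i}+n^{-0.1}.\tag{8}$$

Fix $v$ and $\theta$. Since $z=v-c\mathbf 1+Wz$,

$$|\phi(\theta)|=\Big|\frac1n\sum_ie^{\mathrm i\theta(Wy)_i}\Big|+O(d/n).$$

Choose a uniform set $U$ of $u=\lceil\sqrt n\rceil$ nodes, independently of the graph. Put $y^U=R_Uv$, and define $\phi^U$ from $y^U$ in the same way as $\phi$. Apply Hoeffding's inequality twice, first to the choice of $U$ and then to the rows in $U$. Except with probability $8e^{-\Omega(n^{0.1})}$,

$$\Big|\frac1u\sum_{i\in U}e^{\mathrm i\theta(Wy)_i}-\frac1n\sum_ie^{\mathrm i\theta(Wy)_i}\Big|\le n^{-0.2},$$

$$\Big|\frac1u\sum_{i\in U}e^{\mathrm i\theta(Wy^U)_i}\Big|\le\max_i|\phi^U(\theta/d_i)|^{d_i}+2n^{-0.2}.$$

We now replace $y^U$ by $y$ in the second inequality. Fix the graph and let $g=R|v|$, so that $\|g\|_1\lessapprox1$. By (2), the right side changes by at most $|\theta|\,\|y-y^U\|_1/n$. The mean of this quantity over $U$ is $\lessapprox n^{-0.4}$. The left side changes by at most

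$$\frac1u\sum_{i\in U}\min\Big\{2,\ |\theta|\sum_{l\in U}(WR)_{il}\,g_l\Big\}.$$

The terms with $l\ne i$ contribute a mean $\lessapprox|\theta|u/n^2\lessapprox n^{-0.4}$. For $l=i$, use $\min\{2,x\}\le\sqrt{2x}$, the Cauchy–Schwarz inequality and (P4). These terms contribute a mean of at most

$$n^{-1}\sqrt{2|\theta|\operatorname{tr}(WR)\,\|g\|_1}\lessapprox n^{-0.45}.$$

So the replacement error is at most $n^{-0.3}$ for at least half of the sets $U$. Therefore the graphs that satisfy (P1)–(P4) but violate (8), with $n^{-0.15}$ in place of $n^{-0.1}$, have probability at most $16e^{-\Omega(n^{0.1})}$. Take a union bound over $\mathcal F$ and over integers $\theta$. Rounding $\theta$ changes each side by at most $\Gamma/n$, which proves (8).

*iii) Higher frequencies.* By (8),

$$\psi(\theta)\ge\tfrac12\min_i\min\{1,\ d_i\psi(\theta/d_i)\}-n^{-0.1}.$$

Write (7) as $\psi(\theta)\ge b\theta$ with $b=n^{-1-o(1)}$. For $t=o(\log n)$, induction gives

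$$\psi(\theta)\ge\min\{1/4,\ 4^{-t}b\theta\}\qquad\text{for }\frac{\theta_0}{C_0d}\le\theta\le\min\{n^{1.1},\ \theta_0(d/C_0)^t\}.$$

The error $n^{-0.1}$ is absorbed because $4^{-t}b\theta\ge n^{-0.01-o(1)}$. Only $o(\log n)$ steps are needed to reach $n^{1.1}$. Thus $|\phi(\theta)|\le3/4$ for $n^{1+o(1)}\le|\theta|\le n^{1.1}$. Esseen's inequality yields

$$Q_{D-1}(z,\lambda)\le n^{1+o(1)}\lambda+C(3/4)^{D-1}.$$

This proves (6), since $D\gg\log n$. ∎

### C. Refinement to the Entropy of One Row

Call a graph *typical* if it satisfies (P1)–(P6) and (6). The next lemma transfers anti-concentration from one scale to a finer one, with an arbitrarily small loss in the exponent.

**Lemma 3.** *Under Assumption 1, fix $v\in\mathcal F$, $0<\lambda\le1/n$ and $0<q\le1$. Put $\lambda'=\lambda m^{-1-\eta}$ and $q'=qm^{-1+\eta}$, and suppose that $q'\ge n^{-(1-\eta)D}$. Let $\mathsf B$ be the event that the graph is typical and*

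$$Q_D(z,\lambda)\le q,\qquad Q_D(z,\lambda')>q' .$$

*Then $\Pr(\mathsf B)\le e^{-d^2}$ for large $n$, uniformly in $v,\lambda,q$.*

*Proof.* The idea is to erase some rows and to constrain their values by nearly equal sums of entries of $z$. Each erased row affects its sum only weakly. So the sums must already agree at a coarse scale before those rows are drawn, and Lemma 2 makes this unlikely.

Let $p=\lceil d^2\rceil$. Independently of the graph and of each other, draw uniform tuples $a_0,\dots,a_p\in\mathcal V^D$ and uniform nodes $b_1,\dots,b_p$. Identify a tuple with the sum of its $D$ unit vectors, and put $M_{st}=a_s^\intercal Re_{b_t}$. Let $\mathsf E$ be the event that $\mathsf B$ holds and, for $1\le t\le p$:

- **(E1)** $|(a_t-a_0)^\intercal z|\le2\lambda'$;
- **(E2)** $b_t$ is quiet for $\operatorname{supp}v$, and $m^{-1-\eta/8}\le M_{tt}\le m^{-1+\eta/8}$;
- **(E3)** $M_{st}\le m^{-2}$ for all $0\le s\le p$ with $s\ne t$.

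On $\mathsf E$, the nodes $b_t$ are distinct.

*i) Lower bound on $\Pr(\mathsf E)$.* Fix a graph in $\mathsf B$. There is a set $\mathcal H$ of more than $q'n^D\ge n^{\eta D}$ tuples whose sums $a^\intercal z$ lie within $\lambda'$ of one number. Mark a node $k$ in each of the following cases.

- It occurs in more than $n^{-\eta/2}|\mathcal H|$ tuples of $\mathcal H$. There are at most $Dn^{\eta/2}$ such nodes.
- It is an exception in (P5).
- The random walk from $k$ is at an exception of (P6), for $F=\operatorname{supp}v$, after $\ell-1$ steps with probability at least $1/2$. The column sums in (P2) allow at most $2^\ell d$ such nodes.

At most $n^{2\eta/3}$ nodes are marked. Hence at least half of the tuples $a\in\mathcal H$ have an unmarked entry. Choose one and call it $k(a)$.

The walk of length $\ell$ from $k(a)$ ends at a quiet node with probability at least $c_0/8$. Each possible endpoint has probability $m^{-1}n^{o(1)}$. So there are $\gtrapprox m$ quiet endpoints $b$, and each satisfies $a^\intercal Re_b\ge m^{-1-\eta/8}$. Since $a^\intercal R\mathbf 1=DT$, at most $DTm^{1-\eta/8}$ of them violate the upper bound in (E2). The remaining pairs $(a,b)$ form a set $\mathcal P$ with $|\mathcal P|\gtrapprox m|\mathcal H|$.

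A fixed $b$ is reached in $\ell$ steps from at most $(2d)^\ell\lessapprox m$ nodes. Because $k(a)$ is unmarked, $b$ occurs in a fraction $\lessapprox n^{-\eta/2}$ of $\mathcal P$. For a fixed $a$, at most $DTm^2$ nodes $b$ satisfy $a^\intercal Re_b>m^{-2}$.

Now choose $a_0\in\mathcal H$ and $p$ pairs from $\mathcal P$ independently and uniformly. Then (E1) and (E2) hold, and (E3) fails with probability $\lessapprox m^2n^{-\eta/2}=n^{-0.3\eta}$. Counting these choices gives

$$\Pr(\mathsf E)\ge\Pr(\mathsf B)\,q'\big(q'm\,n^{-1-o(1)}\big)^p .\tag{9}$$

*ii) Upper bound on $\Pr(\mathsf E)$.* First reveal $b_1,\dots,b_p$ and all rows outside $B=\{b_1,\dots,b_p\}$. This determines $R_B$ and $y^B=R_Bv$. We may assume that $\mathsf E$ is still possible. For every outcome in $\mathsf E$, (2), (E2) and (E3) give

$$\|y-y^B\|_1\lessapprox1/n,\qquad a_s^\intercal|y-y^B|\lessapprox m^{-1+\eta/8}/n\quad(0\le s\le p).\tag{10}$$

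Put $\bar\lambda=m^{-1+\eta/4}/n$. Apply (6) and the first bound in (10) to any one such outcome. Markov's inequality gives

$$Q_{D-1}(y^B,\bar\lambda)\le Q_{D-1}(z,3\bar\lambda)+\frac{D\|y-y^B\|_1}{n\bar\lambda}\lessapprox m^{-1+\eta/4}.\tag{11}$$

The same outcome shows that the column sums of $R_B$ are at most $2^T$. Hence each set

$$\mathcal C_t=\{k:(R_B)_{kb_t}\ge m^{-1-\eta/4}\}$$

has size $\lessapprox m^{1+\eta/4}$.

Next reveal the tuples. On $\mathsf E$, every $a_t$ with $t\ge1$ satisfies two conditions. By (E1) and (10),

$$|(a_t-a_0)^\intercal y^B|\le\bar\lambda .$$

By (2) and (E3), $a_t^\intercal R_Be_{b_t}\ge M_{tt}/T-pm^{-2}$, so $a_t$ has an entry in $\mathcal C_t$. Sum over the position and value of this entry, and apply (11) to the other $D-1$ entries. Given $a_0$, the tuples satisfy both conditions independently, each with probability at most

$$D\,\frac{|\mathcal C_t|}{n}\,Q_{D-1}(y^B,\bar\lambda)\lessapprox\frac{m^{\eta/2}}{n}.$$

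Finally, reveal the rows in $B$. If some completion $W$ gives $\mathsf E$, fix it, and let $W'$ be any completion that gives $\mathsf E$. The vector $w=(W'-W)z$ is supported on $B$. By (4) and (E1),

$$|(a_s-a_0)^\intercal Z'w|\le4\lambda'\qquad(1\le s\le p).$$

By (3), the coefficient of $w_{b_t}$ here is $M'_{st}-M'_{0t}+O(n^{-9})$. By (E2) and (E3), this coefficient matrix is row diagonally dominant with margin at least $\frac12m^{-1-\eta/8}$. Therefore, for every $b\in B$,

$$\Big|\sum_{k\in\mathcal N'_b}z_k-\sum_{k\in\mathcal N_b}z_k\Big|=d_b|w_b|\le8C_0d\,m^{1+\eta/8}\lambda'\le\lambda .$$

The vector $z$ belongs to the fixed completion. By (5), the completions that give $\mathsf E$ thus have probability at most $(2q)^p$. Altogether,

$$\Pr(\mathsf E)\le\big(q\,m^{\eta/2}n^{-1+o(1)}\big)^p .$$

Comparing with (9), and using $q'm=qm^\eta$, we obtain

$$\Pr(\mathsf B)\le n^D\big(m^{-\eta/2}n^{o(1)}\big)^p\le e^{-d^2}.\qquad∎$$

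### D. Conditions for Topology Recovery

**Theorem 1.** *Under Assumption 1, let $D$ be a common degree, fix $\beta,\gamma>0$, and put $\epsilon=n^{-\beta d}$ and $\Delta=\min\{\beta d,D\}$. W.h.p. the following holds for every node $j$ and every integer $0\le h\le2d$. At most $n^{h-\Delta+\gamma d}$ sets $S\ne\mathcal S_j$ satisfy*

$$|S\setminus\mathcal S_j|\le h,\qquad\Big|\sum_{i\in S}\pi_i/d_i-\pi_j\Big|\le2\epsilon .\tag{12}$$

*Proof.* Apply Lemma 3 along the sequences $\lambda_t=n^{-1}m^{-(1+\eta)t}$ and $q_t=m^{-(1-\eta)t}$, for $0\le t\le D/\kappa$. The initial bound $q_0=1$ is trivial. Since $d^2\gg d\log n$, we may take a union bound over $\mathcal F$ and $t$. This gives an event $\mathsf A$ of probability $1-o(1)$ on which the graph is typical and

$$Q_D\big(Zv,\ n^{-1-(1+\eta)x}\big)\le n^{1-(1-\eta)x}\qquad(v\in\mathcal F,\ 0\le x\le D).\tag{13}$$

Fix a node $b$ with $d_b\ge D$, condition on all other rows, and fix $v\in\mathcal F$. Consider the completions in $\mathsf A$ with $|\pi^\intercal v|\le2d\epsilon$. For any two of them, (4) and (P2) give $d_b|w_b|\le n^2\epsilon$. Fix one of these completions, if any exists, and apply (5) and (13) with $x=(\Delta-3)/(1+\eta)$. For large $n$,

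$$\Pr\big(\mathsf A,\ |\pi^\intercal v|\le2d\epsilon\ \big|\ \text{other rows}\big)\le n^{-(1-3\eta)\Delta}.\tag{14}$$

Under this conditioning, $\mathcal S_j$ has at most two possible values. For each value of size at most $2d$, at most $2^{2d}(n+1)^h=n^{h+o(d)}$ sets satisfy the first condition in (12). For $S\ne\mathcal S_j$, the vector with entries

$$v_i=(d/d_i)\,(\mathbf 1_S-\mathbf 1_{\mathcal S_j})_i$$

belongs to $\mathcal F$. By (1), the second condition in (12) reads $|\pi^\intercal v|\le2d\epsilon$.

Hence the expected number of solutions on $\mathsf A$ is at most $n^{h-(1-3\eta)\Delta+o(d)}$. Choose $\eta$ with $4C_0\eta<\gamma$. Markov's inequality and a union bound over $j$ and $h$ complete the proof. ∎

Theorem 1 does not refer to a design, so it applies to all designs at once. Define a *view* as a pair $(\mathcal E_0,\tilde\pi)$, jointly distributed with $\mathcal G$ in any way, such that w.h.p. $\mathcal E_0\subseteq\mathcal E$ and $\|\tilde\pi-\pi\|_1\le\epsilon$. The links in $\mathcal E_0$ are *visible*. Let $h_j$ be the number of listeners of $j$ that are not visible.

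Say that $S\subseteq\mathcal V\setminus\{j\}$ *fits* node $j$ if it contains the visible listeners of $j$ and

$$\Big|\sum_{i\in S}\tilde\pi_i/d_i-\tilde\pi_j\Big|\le\epsilon .$$

Let $\hat{\mathcal S}_j$ be a smallest set that fits.

**Theorem 2.** *Under Assumption 1, fix $\beta,\gamma>0$ and a common degree $D$. Every view with $\epsilon=n^{-\beta d}$ has the following properties.*

1. $H(\mathcal G\mid\mathcal E_0,\tilde\pi)\le\log n\cdot\mathbb E\sum_j(h_j-\beta d)_++o(L_n)$.
2. *W.h.p., $\hat{\mathcal S}_j=\mathcal S_j$ for every $j$ with $h_j\le\min\{\beta d,D\}-\gamma d$.*
3. *If $\beta>1$ and $D\ge(1+\gamma)d$, then w.h.p. the whole graph is recovered from $\tilde\pi$ alone.*

*Proof.* Let $\chi$ indicate that the view is valid and that (P2) and the conclusion of Theorem 1 hold. When $\chi=1$, the set $\mathcal S_j$ fits. Moreover, every fitting set of size at most $|\mathcal S_j|$ satisfies (12) with $h=h_j$.

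Apply Theorem 1 with $\gamma/2$ in place of $\gamma$. For the nodes in part 2, its bound is less than one, which proves that part. Part 3 follows by taking $\mathcal E_0=\emptyset$ and a smaller $\gamma$, because $h_j\le(1+o(1))d$.

For part 1, use Theorem 1 with $D=\lfloor(1-\gamma)d\rfloor$ and an arbitrarily small $\gamma$. Disclosing $\chi$ and all $h_j$ costs at most $\log2+n\log n=o(L_n)$ in entropy. The event $\chi=0$ contributes $o(L_n)$. Given the view, the $h_j$ and $\chi=1$, apply Theorem 1 to any one consistent graph. The number of consistent graphs is then at most

$$\prod_j\big(1+n^{h_j-\Delta+\gamma d}\big)\le\prod_j2\,n^{(h_j-\beta d)_++3\gamma d}.$$

Take logarithms and expectations, and let $\gamma\to0$. ∎

**Remark 1.** Theorem 2 uses no transient data, so hiding or encrypting the messages does not affect it. When consensus is exact, even one final value suffices. Indeed, $\pi$ has finitely many possible values, and for almost every known $x_0$ the number $\pi^\intercal x_0$ distinguishes them.

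## IV. Performance Tradeoff and Preservation Design

By Theorem 2, each node gives away about $\beta d$ hidden listeners' worth of information through its balance equation. A good design should therefore pay this price at as few nodes as possible. We hide almost all listeners of selected nodes and no listeners of the others.

### A. The Proposed Design

Fix $\tau\in(0,2]$, $\beta\in(0,1)$ and $0<\zeta<\min\{\tau/6,\,1-\beta\}$. Put $\epsilon=n^{-\beta d}$ and $\alpha=\tau/2-3\zeta$. Let $\mathcal J$ be a public set of $\lfloor\alpha n\rfloor$ nodes, chosen before the graph is drawn.

**Step 1.** Keep every link $(i,j)$ with $j\notin\mathcal J$, and set $\hat W_{ij}=W_{ij}$. Keep each link with $j\in\mathcal J$ independently with probability $\zeta$, and set $\hat W_{ij}=W_{ij}/\zeta$ if it is kept. All other entries of $\hat W$ are zero. Let $\mathcal E_0$ be the set of kept links.

**Step 2.** Round $(\pi_j)_{j\in\mathcal J}$ to multiples of $\epsilon/n^2$, and call the result $Y$. Extend $Y$ to a vector $\hat\pi$ by solving $\hat\pi_j=\sum_i\hat\pi_iW_{ij}$ for $j\notin\mathcal J$. Normalize $\hat\pi$ to sum to one, and call it $\tilde\pi$.

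**Step 3.** Put $f_{ij}=\tilde\pi_i\hat W_{ij}$. Find the circulation $f'$ of least Euclidean norm with

$$(1-2\zeta)f\le f'\le(1-\zeta)f .$$

Set $\tilde W_{ij}=f'_{ij}/\tilde\pi_i$ for $i\ne j$, and complete each row sum on the diagonal. If a step fails or the result is not admissible, use $K=0$.

Apart from this fallback, $\tilde W$ is a function of $(\mathcal E_0,Y)$. Variables left undefined by a failure are given fixed default values.

### B. Analysis of the Proposed Design

**Theorem 3.** *Under Assumption 1 and with the parameters above, the design is $(\tau,\epsilon)$-admissible and has the following properties.*

1. *W.h.p. it hides $(\alpha(1-\zeta)+o(1))nd$ links, and all eigenvalues of $\tilde W$ other than one have modulus at most $4\zeta+o(1)$.*
2. $H(\mathcal G\mid\tilde W)\ge(\alpha(1-\zeta-\beta)-o(1))L_n$.
3. *Every list of at most $nd$ pairs computed from $\tilde W$ contains $o(nd)$ hidden links in expectation.*

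*Proof.* The fallback guarantees admissibility.

*i) The fallback is rarely used.* By Chernoff bounds, w.h.p. all row and column sums of $\hat W$ are $1+o(1)$, and each row of $W$ has weight $\alpha+o(1)$ on $\mathcal J$. The same bounds give the stated number of deleted links. Given $W$, the matrix Bernstein inequality applies to $\hat W-W$ with $b,s=O(1/d)$. Together with (P1), it gives $\|\hat W-\Pi\|_2=o(1)$ w.h.p.

The submatrix of $W$ on $\mathcal J^c$ has row sums at most $1-\alpha/2$. Thus Step 2 has a unique solution, and it amplifies the $\ell_1$ rounding error by a bounded factor. Hence $\|\tilde\pi-\pi\|_1=O(\epsilon/n)$ and $n\tilde\pi_j=1+o(1)$ for all $j$.

For $1\le|U|\le n/2$, we have $\mathbf 1_U^\intercal\hat W\mathbf 1_U=|U|^2/n+o(|U|)$. The row and column sums then show that $f(U,U^c)$ and $f(U^c,U)$ both equal $(1+o(1))|U||U^c|/n^2$, uniformly in $U$. Hoffman's theorem provides $f'$.

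The matrix $\tilde W$ is irreducible, has a positive diagonal, and has stationary vector $\tilde\pi$. Each row loses weight at most $\alpha+o(1)$ on $\mathcal J$ and at most $2\zeta$ elsewhere. Therefore

$$\sum_j|K_{ij}|\le2\alpha+4\zeta+o(1)<\tau .$$

The absolute row and column sums of $\tilde W-\hat W$ are at most $4\zeta+o(1)$, so $\|\tilde W-\Pi\|_2\le4\zeta+o(1)$. Every eigenvalue of $\tilde W$ other than one is an eigenvalue of $\tilde W-\Pi$. This proves part 1.

*ii) Entropy.* A random link set $X$ can be encoded by its row sizes and one node label per link. Thus

$$H(X)\le(n+\mathbb E|X|)\log n .\tag{15}$$

This gives $H(\mathcal E_0)\le(1-\alpha+\alpha\zeta+o(1))L_n$. Also, $H(Y)\le(\alpha\beta+o(1))L_n$. Consequently,

$$H(\mathcal G\mid\mathcal E_0,Y)\ge\big(\alpha(1-\zeta-\beta)-o(1)\big)L_n .\tag{16}$$

The fallback adds at most $\log2+o(1)H(\mathcal G)$ to $H(\tilde W)$, which proves part 2.

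*iii) Individual links.* Since the fallback has probability $o(1)$, it suffices to consider lists $\mathcal L$ that are functions of $(\mathcal E_0,Y)$. Randomized lists follow by averaging.

Choose $\nu\in(0,1)$ with $(1-\zeta)(1-\nu)=\beta$. Put each deleted link into a set $\mathcal E_1$ independently with probability $\nu$. Then

$$\mathbb E|\mathcal E_1|=\big(\alpha(1-\zeta-\beta)+o(1)\big)nd .$$

Consider the view $(\mathcal E_0\cup\mathcal E_1,\tilde\pi)$. Outside $\mathcal J$, we have $h_j=0$. On $\mathcal J$, each $h_j$ is a sum of independent indicators with mean $(\beta+o(1))d$. So $\mathbb E(h_j-\beta d)_+=o(d)$, and Theorem 2 gives $H(\mathcal G\mid\mathcal E_0,\mathcal E_1,Y)=o(L_n)$. By (16) and the chain rule,

$$H(\mathcal E_1\mid\mathcal E_0,Y)\ge\mathbb E|\mathcal E_1|\log n-o(L_n).$$

On the other hand, $\mathcal E_1\cap\mathcal L$ can be described with $nd$ bits once $\mathcal L$ is known. Applying (15) to the rest gives

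$$H(\mathcal E_1\mid\mathcal E_0,Y)\le\mathbb E|\mathcal E_1\setminus\mathcal L|\log n+o(L_n).$$

Hence $\mathbb E|\mathcal E_1\cap\mathcal L|=o(nd)$. This expectation is $\nu$ times the expected number of deleted links in $\mathcal L$, which proves part 3. ∎

### C. The Optimal Tradeoff

**Theorem 4.** *Under Assumption 1, for every fixed $\tau\in(0,2]$ and $\beta>0$,*

$$\lim_{n\to\infty}\mathsf P_n\big(\tau,n^{-\beta d}\big)=\frac\tau2\,(1-\beta)_+ .$$

*In particular, $\mathsf P_n(\tau,0)\to0$.*

*Proof.* Take any sequence of admissible designs. The matrix $\tilde W$ determines a view, consisting of its off-diagonal support and its stationary vector. The budget gives $\sum_jh_j\le\tau nd/2$. Under (P2), $h_j\le(1+o(1))d$, and therefore

$$(h_j-\beta d)_+\le(1-\beta)_+h_j+o(d).$$

Part 1 of Theorem 2 now gives the upper bound. For $\beta<1$, Theorem 3 with $\zeta\to0$ gives the lower bound. For $\beta\ge1$, the lower bound is trivial. The last statement follows from monotonicity in $\epsilon$. ∎

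**Remark 2.** The number of hidden links does not measure privacy by itself. Suppose that $\tau<2$ and that a design spreads its deletions evenly, so that w.h.p. $h_j\le(\tau/2+o(1))d$ for all $j$. By Theorem 2, every hidden link is recovered w.h.p. once $\beta>\tau/2$. The design above hides nearly as many links and protects them for every $\beta<1$.

## V. Conclusions

For the random networks of Assumption 1 and an informed, noise-free observer, we determined the asymptotic tradeoff among feedback budget, consensus deviation and topology leakage. Some deviation is necessary for privacy. The critical deviation is $n^{-(1+o(1))d}$, far below any fixed multiple of the budget.

The impossibility results require measurements at this precision, and the decoder is an exhaustive search over $n^{O(d)}$ sets. Our design is computed centrally, although it runs on the existing links. When the degrees are nearly equal and $\beta>1$, we prove that only $o(L_n)$ entropy remains. In that case we do not prove exact recovery at nodes whose listeners are almost all hidden. This case, bounded degrees, and a distributed computation of the design remain open.

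## Appendix

### A. Proof of Lemma 1

*(P1).* By Hoeffding's comparison, applied row by row, we may bound $\mathbb E\|W-\mathbb EW\|_2$ by sampling the neighbors with replacement. Each sampled link then contributes an independent centered matrix, with Bernstein parameters $b,s=O(1/d)$. Since $\|\mathbb EW-\Pi\|_2=1/(n-1)$, we get $\mathbb E\|W-\Pi\|_2=O(\rho^2)$. Markov's inequality gives the first claim. With $E=W-\Pi$, we have $E\Pi=0$ and $W^t=\Pi\sum_{s<t}E^s+E^t$, which gives the second.

*(P2).* The first two estimates follow from Chernoff bounds. For the third, we use a leave-one-out argument of the kind used in [21].

Fix $j$. In each row $i$ containing $j$, replace $j$ by a uniform node outside $\mathcal N_i\cup\{i\}$. The resulting matrix $W'$ is independent of $\mathcal S_j$. Choose a stationary distribution $\pi'$ as a function of $W'$, and note that $\pi'_j=0$. Put $\sigma=\sum_{i\in\mathcal S_j}\pi'_i/d_i$. By Bernstein's inequality,

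$$|\sigma-1/(n-1)|\le\rho\|\pi'\|_\infty$$

except with probability $2e^{-\Omega(\rho^2d)}=o(1/n)$.

The vector $\xi^\intercal=\pi'^\intercal(W-W')$ has zero sum, $\xi_j=\sigma$ and $\|\xi\|_1\le2\sigma$. By (P1) and (3),

$$(\pi-\pi')^\intercal=\xi^\intercal Z=\xi^\intercal+O(\rho\sigma)$$

in Euclidean norm. Thus $\pi_j=(1+O(\rho))\sigma$ and $\|\pi'\|_\infty\le4\|\pi\|_\infty$. It follows that $\pi_j=1/n+O(\rho)\|\pi\|_\infty$ for all $j$, and hence $n\pi_j=1+O(\rho)$. Together with (P1), this also shows that $W$ is primitive.

*(P3).* Let $|U|=x\ge1$, $X_i=|\mathcal N_i\cap U|$ and $\mu=2C_0dx/n$. Then $\Pr(X_i\ge k)\le\mu^k$. For $s=n/(xd^3)\ge\sqrt{n/x}$,

$$\mathbb E\,s^{\sum_i(X_i-1)_+}\le(1+2\mu^2s)^n\le e^x .$$

So some set of size $x$ has $\sum_i(X_i-1)_+\ge4x$ with probability at most $(en/x)^xe^xs^{-4x}\le(e^2x/n)^x$. The sum over $x\le n/d^6$ is $o(1)$. Finally, $X_i\le2(X_i-1)$ when $X_i\ge2$.

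*(P4).* Generate the graph together with a random walk. Until a node is repeated, each step is uniform on the other nodes. Hence $\mathbb E(W^t)_{ii}\le T^2/(n-1)$ for $1\le t\le T$, and $\mathbb E\operatorname{tr}(WR)\le2T^3$. Apply Markov's inequality.

*(P5).* A breadth-first exploration to depth $\ell$ reveals $\lessapprox m$ endpoints. A repetition has probability $\lessapprox m^2/n$. The expected number of exceptions is thus $\lessapprox n^{2\kappa}$, and Markov's inequality applies.

*(P6).* Fix $F$ and a set $U$ of $\lfloor d\rfloor+1$ nodes. The vector $g=R_U(\mathbf 1_F+\mathbf 1_U)$ depends only on the rows outside $U$. Splitting walks at their first visit to $U$ gives $R\mathbf 1_F\le Tg$. Under (P2), $\|g\|_1\le6d2^T$.

Condition on rows outside $U$ for which this last bound holds. At least $c_0n/2$ nodes $b$ then have $d_b\ge D$ and $Tg_b\le\Lambda/n$, and they are quiet for every choice of the remaining rows. Independently, each row $k\in U$ contains fewer than $c_0d_k/4$ of them with probability $e^{-\Omega(d)}$. So all nodes of $U$ are exceptions with probability $e^{-\Omega(d^2)}$. There are only $n^{O(d)}$ pairs $(F,U)$, and a union bound completes the proof. ∎
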